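# Median regression on arbitrary designs: under symmetric log-concave errors the worst-case loss of efficiency is logarithmic in the dimension

Claude

*Autonomous unpublished manuscript*

Under normal errors, median regression is usually said to have $\pi/2$ times the risk of least squares. This figure presumes that every observation has small leverage, which fails badly in the exponential models used to illustrate quantile methods for the varying coefficient partially nonlinear model (VCPNLM). We determine the loss of efficiency when nothing is assumed about the design. Consider a correctly specified linear model of rank $p$ with independent, identically distributed, symmetric log-concave errors of unit variance. The largest possible ratio of the squared prediction risk of median regression to that of least squares, over all sample sizes and designs, is of order $1+\log p$. For Huber's estimator with threshold $c\le1$ it is of order $1+\log\min(p,1/c)$, and for quantile regression at any fixed level other than $1/2$ it is of order $p$. The upper bounds extend to independent symmetric errors with bounded densities and hazard rates bounded below. The bound for the median also holds for an identifiable VCPNLM with spline coefficient functions in the small-noise limit.

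AMS 2000 subject classifications: Primary 62F35; secondary 62J05, 62J02.

Keywords and phrases: Quantile regression, Huber regression, Relative efficiency, Leverage, Transportation inequality.

## 1. INTRODUCTION

The varying coefficient partially nonlinear model of Li and Mei [10] has the form

$$Y=g(X,\beta_0)+Z^T\alpha(U)+\varepsilon, \tag{1}$$

where $g$ is a known function, $\beta_0$ is an unknown vector and $\alpha(\cdot)$ is a vector of unknown functions. Yang, Lu, Tian, Lu and Yang [19] proposed to fit it with the check loss of Koenker and Bassett [9]. Their case is the usual one for quantile regression: much is gained over least squares under heavy tails, and little is lost under normal errors.

The second half of this case rests on the classical variance ratio $\pi/2$ for median regression [3, 15], which is derived for designs with vanishing leverage. The simulation in [19] is far from that regime. There $g(X,\beta)=\exp(X^T\beta)$, and $X^T\beta_0$ is normal with variance $4.75$, so a handful of the gradients $X_i\exp(X_i^T\beta_0)$ carry almost all the information. With 200 observations and normal errors, the reported mean absolute errors are $0.0030$ and $0.0027$ for least squares, and $0.0031$ and $0.0027$ for the median. Classical theory predicts an increase of 25%. This raises a question that is already meaningful for a linear model: **how much efficiency can median regression lose when the design is arbitrary?**

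Existing results restrict the design or change the loss. Huber [8] initiated the study of M-estimators with many parameters. Yohai and Maronna [20] showed that the squared prediction error of a monotone M-estimator is bounded in probability for fixed $p$, and is $O_P(p)$ when $p$ times the largest leverage tends to zero. Other design and growth conditions are used in [16, 7, 4]. For Gaussian designs with $p$ proportional to $n$, the risk is studied in [6, 5]. Madrid Padilla and Chatterjee [12] and Baraud, Birgé and Sart [2] allow arbitrary designs, but measure the error by a loss that grows linearly or is bounded. Such losses discount the few large errors that leverage can produce. A bound of order $p$ in a linearly growing loss gives only $p^2$ in squared loss. To our knowledge, no better design-free bound was available, and it was not known whether the risk ratio is bounded.

We find the order of the worst ratio. For a correctly specified linear model of rank $p$ and i.i.d. symmetric log-concave errors of unit variance, the answer is as follows.

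| Estimator | Order of the largest risk ratio to least squares |
|---|---|
| Median regression | $1+\log p$ |
| Huber regression with threshold $0<c\le1$ | $1+\log\min(p,1/c)$ |
| Quantile regression at a fixed level $\tau\ne1/2$ | $p$ |

Thus median regression is within a logarithmic factor of least squares on every design. However, no constant can replace $\pi/2$, even for normal errors.

The upper bound uses several known ideas: the convexity argument of Pollard [15], degrees of freedom for quantile fits [11], the coupling method of Marton [13] and Talagrand [18], and the control of selection effects by mutual information [17]. Comparing a deterministic cost with random fluctuations is in the spirit of Aizenman and Wehr [1]. The main new step is a comparison with a whole path of Huber estimators, which shows that errors of very different sizes share one budget of order $p$. The lower bound uses a design in which the data select one of exponentially many observations to absorb the noise.

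Section 2 states the results for linear designs, and Section 3 returns to model (1). Section 4 describes the extremal designs, and Section 5 concludes. The conditions and all proofs are in the Appendix.

## 2. RISK ON AN ARBITRARY DESIGN

### 2.1 Estimation methodology

Let $\mathbf X$ be a deterministic $n\times p$ matrix of rank $p\ge1$ with rows $x_i^T$, and suppose that

$$Y_i=x_i^T\beta_0+\varepsilon_i,\qquad i=1,\dots,n. \tag{2}$$

The risk of an estimator is $\mathcal R(\hat\beta)=E\|\mathbf X(\hat\beta-\beta_0)\|^2$, where $\|\cdot\|$ is the Euclidean norm. For i.i.d. centered errors of variance $\sigma^2$, least squares has risk $p\sigma^2$ on every design.

For $c\ge0$ let

$$\phi_c(x)=\max_{|u|\le1}\{ux-cu^2/2\}.$$

Then $\phi_0(x)=|x|$. For $c>0$ this is Huber's loss, equal to $x^2/(2c)$ for $|x|\le c$ and to $|x|-c/2$ otherwise. Let $\hat\beta_c$ be any measurable minimizer of

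$$\sum_{i=1}^n\phi_c(Y_i-x_i^T\beta).$$

We write $\hat\beta_{\rm med}$ for the case $c=0$, and use the convention $1/0=\infty$. The results do not depend on how ties are resolved.

### 2.2 Theoretical properties

Conditions (C1)–(C2) in the Appendix require independent symmetric errors, with densities at most $\kappa$ and hazard rates on the positive half-line at least $1/\kappa$. Every symmetric log-concave law of unit variance qualifies with $\kappa=2$. The contaminated normal law used in [19] qualifies with a larger $\kappa$.

**Theorem 2.1.** *Suppose that model (2) and conditions (C1)–(C2) hold. There is a constant $C$, depending only on $\kappa$, such that for every $n$, every design of rank $p$ and every $c\in[0,1]$,*

$$\mathcal R(\hat\beta_c)\le Cp\{1+\log\min(p,1/c)\}.$$

*In particular, $\mathcal R(\hat\beta_{\rm med})\le Cp(1+\log p)$.*

The logarithm cannot be removed for any error law in this class.

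**Theorem 2.2.** *Suppose in addition that the errors are identically distributed with variance $\sigma^2$. For every $p\ge1$, $n\ge2p$ and $c\in[0,1]$, there is an $n\times p$ design of rank $p$ on which every choice of minimizer satisfies*

$$\mathcal R(\hat\beta_c)\ge C^{-1}p\sigma^2\{1+\log\min(p,1/c)\},$$

*where $C$ depends only on $\kappa$.*

The median is exceptional among quantiles. Let $\rho_\tau(x)=x\{\tau-I(x<0)\}$, and let $F_i$ be the distribution function of $\varepsilon_i$.

**Theorem 2.3.** *Fix $\tau\in(0,1)$ with $\tau\ne1/2$. Suppose that $Y_i=x_i^T\beta_0+\varepsilon_i-F_i^{-1}(\tau)$ and that (C1)–(C2) hold. Let $\hat\beta^\tau$ minimize $\sum_i\rho_\tau(Y_i-x_i^T\beta)$. Then $\mathcal R(\hat\beta^\tau)\le Cp^2$ on every design of rank $p$. If the errors are identically distributed and $n\ge2p$, some design of rank $p$ has $\mathcal R(\hat\beta^\tau)\ge p^2/C$. Here $C$ depends only on $\kappa$ and $\tau$.*

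The comparison in the Introduction for this case is with the least squares risk $p\sigma^2$ in model (2).

**Remark 1.** Theorem 2.1 concerns the total error in a correctly specified model, and both restrictions matter. Take the unit vectors $e_1,\dots,e_p$ and the vector $(1/2,\dots,1/2)$ as the rows. Median regression interpolates the first $p$ responses. The last fitted value then has variance $p\sigma^2/4$, against less than $\sigma^2$ for least squares. Moreover, a bias $\delta$ in each of the first $p$ responses shifts that value by $p\delta/2$.

### 2.3 Threshold selection

The absolute loss is often smoothed for computational reasons. Theorems 2.1 and 2.2 give a statistical reason to do so. Under their conditions, the risk is $O(p)$ uniformly over designs as $p\to\infty$ if and only if the threshold $c\in[0,1]$ stays bounded away from zero. A threshold that decreases as a power of $p$ has the same worst-case order as no smoothing.

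## 3. THE PARTIALLY NONLINEAR MODEL

Consider model (1) at fixed covariate values, with errors $\nu\varepsilon_i$ for some $\nu>0$. Suppose that the coefficient functions belong to a given finite-dimensional space, such as a spline space. Collect $\beta$ and the spline coefficients in $\vartheta\in\Theta\subset R^d$, and write

$$m_i(\vartheta)=g(X_i,\beta)+Z_i^T\alpha(U_i).$$

Let $\hat\vartheta_\nu$ minimize $\sum_i|Y_i-m_i(\vartheta)|$ over $\Theta$. Letting $\nu\to0$ linearizes the model while leaving its leverages unchanged.

**Theorem 3.1.** *Suppose that (C1)–(C2) hold, $\Theta$ is compact and $m$ is continuous. Suppose that the true value $\vartheta_0$ is an interior point, that $m(\vartheta)\neq m(\vartheta_0)$ for $\vartheta\ne\vartheta_0$, and that $m$ is differentiable at $\vartheta_0$ with Jacobian of rank $d$. Then*

$$\limsup_{\nu\to0}\ \nu^{-2}E\|m(\hat\vartheta_\nu)-m(\vartheta_0)\|^2\le Cd(1+\log d),$$

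*where $C$ depends only on $\kappa$.*

**Remark 2.** The constant does not depend on $g$, on $n$ or on the covariates. The order is attained for i.i.d. errors by $g(X,\beta)=\exp(X^T\beta)$ at $\beta_0=0$, with no varying coefficient part and the design of Theorem 2.2.

## 4. EXTREMAL DESIGNS

We describe a design by listing its fitted values as linear functions of the parameters.

**Example 1.** Fix $k\ge2$ and put $L=16^k$. The parameters are $z_{jl}$ for $0\le j\le k$ and $1\le l\le L$, and $\lambda_A$ for $A\subset\{1,\dots,k\}$. Each $z_{jl}$ has one observation with fitted value $z_{jl}$.

Put $\bar z_j=L^{-1/2}\sum_l z_{jl}$. Let $\chi_{Aj}=1$ if $j\in A$, and $\chi_{Aj}=-1$ otherwise. There are $2k+2^k$ auxiliary observations, whose fitted values are $\sqrt L/2$ times the linear forms

$$\bar z_j-\sum_{A\ni j}\lambda_A,\qquad 1\le j\le k, \tag{3}$$

$$\Big(|A|+\frac{k-1}{k^3}\Big)\lambda_A,\qquad A\subset\{1,\dots,k\}, \tag{4}$$

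$$\frac1k\Big(\bar z_j-\bar z_0-\frac1{k^2}\sum_A\chi_{Aj}\lambda_A\Big),\qquad 1\le j\le k. \tag{5}$$

The design has full rank $p_k=(k+1)L+2^k$ and $n_k=p_k+2k$ rows.

The forms (3) and (4) create a near tie. The accumulated noise can be left in separate rows of type (3), or moved into a single row of type (4), at almost the same absolute loss. The weak rows (5) break the tie in favor of a subset selected by the data. That row receives an error of order $k\sqrt L$, whose square is of order $p_k\log p_k$.

**Example 2.** Take parameters $z_1,\dots,z_k,z_1',\dots,z_k'$. Observe each $z_j$ twice and each $z_j'$ once. Add one observation with fitted value

$$\omega\sum_{j=1}^k(z_j-z_j'),\qquad \omega=\tfrac12\min(\tau,1-\tau,|1-2\tau|).$$

For $\tau\ne1/2$, the last row accumulates $k$ biases of the same sign, as in the incidental parameter problem [14].

## 5. CONCLUSION

For correctly specified linear models with i.i.d. errors satisfying (C1)–(C2), we have determined the order of the worst-case squared prediction risk of median regression, Huber regression and quantile regression at every fixed level. The constants are not optimized, and the results do not say that large losses are typical.

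We do not know whether Theorem 2.1 extends to errors with polynomial tails and finite variance. For nonlinear $g$ we have treated only the small-noise limit. The kernel-based and penalized estimators of [19] are not covered.

## APPENDIX

The following conditions are used.

(C1) The errors $\varepsilon_1,\dots,\varepsilon_n$ are independent, and $\varepsilon_i$ has an even density $f_i$.

(C2) There is $\kappa\ge1$ such that $\kappa^{-1}\min(F_i,1-F_i)\le f_i\le\kappa$ for all $i$.

They imply that $P(|\varepsilon_i|>x)\le e^{-x/\kappa}$, and that $f_i(x)\ge1/(4\kappa)$ for $|x|\le1/(4\kappa)$. The letter $C$ denotes constants that depend only on $\kappa$, and also on $\tau$ when the check loss is involved.

Let $V$ be the column space of $\mathbf X$ and $\Pi$ the orthogonal projection onto it. The leverages are $h_i=\Pi_{ii}$, so that $\sum_ih_i=p$. We work with $\theta=\mathbf X(\beta-\beta_0)\in V$. Put

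$$H=\phi_1,\qquad Q(\theta)=\sum_iH(\theta_i).$$

Then $\frac12\min(x^2,|x|)\le H(x)\le\min(x^2,|x|)$ and $\|\theta\|^2\le2Q(\theta)+4Q(\theta)^2$.

We allow a separate threshold for each observation. For $\mathbf a\in[0,1]^n$, the minimax theorem gives

$$M_{\mathbf a}(y):=\min_{\theta\in V}\sum_i\phi_{a_i}(y_i-\theta_i)=\max_{u\in V^\perp\cap[-1,1]^n}\Big\{u^Ty-\frac12\sum_ia_iu_i^2\Big\}. \tag{6}$$

Let $\theta^{\mathbf a}(y)$ be the minimizer closest to $y$, and let $u^{\mathbf a}(y)$ be the maximizer of least norm. Both are odd measurable functions of $y$. Moreover, $u_i^{\mathbf a}(y)$ is a subgradient of $\phi_{a_i}$ at $y_i-\theta_i^{\mathbf a}(y)$.

We need four lemmas.

**Lemma 1.** *Let $\ell_i=\phi_{a_i}$ with $a_i\in[0,1]$ for all $i$, or let $\ell_i(x)=\rho_\tau\{x-F_i^{-1}(\tau)\}$ for all $i$. Any measurable minimizer $\hat\theta$ of $\sum_i\ell_i(\varepsilon_i-\theta_i)$ over $V$ satisfies $P\{Q(\hat\theta)>R\}\le e^{-R/C}$ for $R\ge Cp$. Consequently, for a constant $C_*\ge1$,*

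$$EQ(\hat\theta)\le Cp,\qquad E\|\hat\theta\|^2\le Cp^2,\qquad E\big[\|\hat\theta\|^2I(\|\hat\theta\|_\infty>C_*p)\big]\le C.$$

*Proof.* Let $G(\theta)=\sum_i\{\ell_i(\varepsilon_i-\theta_i)-\ell_i(\varepsilon_i)\}$. This function is convex and vanishes at zero.

For $t\ge0$, the derivative of the even function $t\mapsto E\phi_a(\varepsilon_i-t)$ is $P(|\varepsilon_i+aU_0|\le t)$, where $U_0$ is independent and uniform on $[-1,1]$. By (C2), this lies between two positive constant multiples of $\min(t,1)$. For the check loss, the derivative at any $t$ is $F_i\{F_i^{-1}(\tau)+t\}-\tau$, whose absolute value is likewise comparable to $\min(|t|,1)$. Hence $Q/C_1\le EG\le C_1Q$.

The $i$th summand of $G$ is bounded by $|\theta_i|$ and is 2-Lipschitz in $\varepsilon_i$. After centering, its sub-exponential norm is at most $C\min(|\theta_i|,1)$. Bernstein's inequality gives

$$P\{|G(\theta)-EG(\theta)|>R/(2C_1)\}\le2e^{-R/C}\quad\text{if }Q(\theta)\le16R. \tag{7}$$

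Let $K=\{\theta\in V:Q(\theta)\le R\}$. This is a symmetric convex body, and $Q\le16R$ on $4K$. By a volume argument, there is a set $\mathcal N_1\subset4K$ of at most $5^p$ points with $4K\subset\mathcal N_1+2K$. Comparison of support functions shows that its convex hull contains $2K$.

If the event in (7) occurs at no point of $\mathcal N_1$, convexity gives $G\le C_2R$ on $2K$. Since $G(\theta)\ge-G(-\theta)$, also $|G|\le C_2R$ there. Thus $G$ is $2C_2R$-Lipschitz on $K$ in the norm with unit ball $K$.

Take a $1/(8C_1C_2)$-net $\mathcal N_2$ of $\partial K$ in this norm, with at most $C^p$ points. If the event in (7) occurs at no point of $\mathcal N_2$ either, then $G\ge R/(4C_1)$ on $\partial K$, and all minimizers lie in $K$. A union bound proves the tail estimate. The moment bounds follow by integration. ∎

**Lemma 2.** *Let $\theta=\theta^{\mathbf a}(y)$ and $r=y-\theta$. Both $\theta_i$ and $r_i$ are nondecreasing functions of $y_i$, and $\sum_iE\,\partial_i\theta_i(\varepsilon)=p$. For any interval $\Delta$ and any $x\ge0$,*

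$$P\{\varepsilon_i\in\Delta,\ |r_i(\varepsilon)|\le x\mid\varepsilon_{-i}\}\le2\kappa x+\int_\Delta\partial_i\theta_i\,f_i\,dy_i. \tag{8}$$

*Proof.* Mollify each loss and add $\lambda r_i^2$ with $\lambda>0$. The minimizer is then smooth, with Jacobian $\mathbf X(\mathbf X^T\Lambda\mathbf X)^{-1}\mathbf X^T\Lambda$ for a positive diagonal matrix $\Lambda$. This Jacobian has the same diagonal as the orthogonal projection onto $\Lambda^{1/2}V$. Its diagonal entries therefore lie in $[0,1]$ and sum to $p$.

Remove the mollification and then let $\lambda\to0$. The minimizers converge pointwise to $\theta^{\mathbf a}$, so the monotonicity persists. On each line parallel to the $i$th axis, the bounded derivatives converge in the weak-star sense. Hence the expectation identity persists as well.

For (8), insert $1=\partial_ir_i+\partial_i\theta_i$ under the integral. Then use $f_i\le\kappa$ and $\int I(|r_i|\le x)\,\partial_ir_i\,dy_i\le2x$. ∎

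**Lemma 3.** *Let $s$ take finitely many values, and let $\mathcal I$ be its mutual information with $\varepsilon$. There is a vector $W$, distributed as $\varepsilon$ and independent of $s$, and there are variables $K_i\ge0$ determined by $(s,W_1,\dots,W_{i-1})$, such that*

$$\sum_iEK_i=\mathcal I,\qquad |F_i(\varepsilon_i)-F_i(W_i)|\le\sqrt{K_i},\qquad \sum_iEH(\varepsilon_i-W_i)\le C\mathcal I.$$

*Proof.* Let $G_i$ be the conditional distribution function of $\varepsilon_i$ given $(s,\varepsilon_1,\dots,\varepsilon_{i-1})$. Let $K_i$ be its Kullback–Leibler divergence from $F_i$, and put $W_i=F_i^{-1}\{G_i(\varepsilon_i)\}$.

The variables $G_i(\varepsilon_i)$ are independent, uniform and independent of $s$. Recursively, $\varepsilon_i$ is almost surely a function of $(s,W_1,\dots,W_i)$. The first displayed assertion is the chain rule for relative entropy, and the second follows from Pinsker's inequality.

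For the third, we use Talagrand's inequality for the two-sided exponential law $\mu_0$ [18]. In one dimension it implies that the increasing map $T$ carrying $\mu_0$ to a law $\mu$ satisfies

$$\int H\{T(x)-x\}\,d\mu_0(x)\le C\,\mathrm{KL}(\mu\,\|\,\mu_0).$$

By (C2), $F_i$ is the image of $\mu_0$ under a strictly increasing $\kappa$-Lipschitz map. Such a map preserves divergences and multiplies the cost by at most $\kappa^2$. Apply this conditionally to $G_i$ and sum over $i$. ∎

The next lemma records the large coordinates of a fit at an information cost that does not involve $n$.

**Lemma 4.** *Let $\hat\theta\in V$ be a function of $\varepsilon$, and let $S\ge\max(p,E\|\hat\theta\|^2)$. Put $N_t=\sum_iP(|\hat\theta_i|>t)$. For each $t\ge1$ there is a random vector $s\in\{-1,0,1\}^n$ such that $N=E\|s\|_1$ and the mutual information $\mathcal I$ of $s$ and $\varepsilon$ satisfy*

$$N\ge\frac{N_t}2,\qquad \mathcal I\le12N\log t+\frac{3S}{t^4},\qquad \sum_iP(s_i\ne0,\ s_i\hat\theta_i<t/2)\le\frac{48S}{t^4}.$$

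*Proof.* Let $\tilde\theta=\hat\theta+t^2\Pi\xi$, where $\xi$ is an independent standard normal vector. If $h_i>t^{-8}$, put $s_i=\mathrm{sgn}(\hat\theta_i)I(|\hat\theta_i|>t)$. Otherwise use the same formula with $\tilde\theta_i$. The symmetry of $\xi$ gives $N\ge N_t/2$.

There are at most $pt^8$ indices of the first kind. Comparison with the law on $\{0,1,-1\}$ proportional to $(1,t^{-12},t^{-12})$ shows that each such $s_i$ has entropy at most $12P(s_i\ne0)\log t+2t^{-12}$. The mutual information of $\tilde\theta$ and $\varepsilon$ is at most

$$E\,\mathrm{KL}\{N(\hat\theta,t^4\Pi)\,\|\,N(0,t^4\Pi)\}\le S/(2t^4).$$

Adding these bounds proves the second assertion.

The event in the last assertion requires $h_i\le t^{-8}$ and $|(\Pi\xi)_i|>1/(2t)$. By the fourth moment, its probability is at most $48t^4h_i^2\le48h_i/t^4$. ∎

**Proof of Theorem 2.1.** Let $S$ be the larger of $p$ and the supremum of $E\|\hat\theta\|^2$ over all $\mathbf a\in[c,1]^n$ and all measurable minimizers $\hat\theta$ in (6) at $y=\varepsilon$. By Lemma 1, $S<\infty$.

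Fix one such $\mathbf a$ and $\hat\theta$, and define $N_t$ as in Lemma 4. We shall bound $E\|\hat\theta\|^2=2\int_0^\infty tN_t\,dt$.

*Step 1: a comparison inequality.* Let $\mathcal A$ be a set of indices, and let $b\ge0$ be such that $\mathbf a'=\mathbf a+b\mathbf 1_{\mathcal A}\in[c,1]^n$. Define

$$J(b)=E\sum_{i\in\mathcal A}u_i^{\mathbf a'}(\varepsilon)^2,\qquad \Gamma(b)=EM_{\mathbf a}(\varepsilon)-EM_{\mathbf a'}(\varepsilon)-\frac b2J(b).$$

Given $t\ge1$, take $s$ from Lemma 4 and $W$ from Lemma 3. Write

$$v=\varepsilon-W,\qquad \theta=\theta^{\mathbf a'}(W),\qquad u=u^{\mathbf a'}(W),\qquad r=W-\theta.$$

Note that $E\|\theta\|^2\le S$.

Let $B_a(x,z)=\phi_a(x)-zx+az^2/2$, which is nonnegative for $|z|\le1$. Since $u_i$ is a subgradient at $r_i$,

$$D_i:=B_{a_i'}(\varepsilon_i-\theta_i,u_i)=\phi_{a_i'}(r_i+v_i)-\phi_{a_i'}(r_i)-u_iv_i.$$

Because $u$ is orthogonal to both $\hat\theta$ and $\theta$,

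$$\sum_iB_{a_i}(\varepsilon_i-\hat\theta_i,u_i)=M_{\mathbf a}(\varepsilon)-u^T\varepsilon+\frac12\sum_ia_iu_i^2,$$

$$\sum_iD_i\ge M_{\mathbf a'}(\varepsilon)-u^T\varepsilon+\frac12\sum_ia_i'u_i^2.$$

Subtracting and taking expectations gives

$$E\sum_iB_{a_i}(\varepsilon_i-\hat\theta_i,u_i)\le\Gamma(b)+E\sum_iD_i. \tag{9}$$

On the left we keep only the indices with $s_i\ne0$. For each of them,

$$\begin{aligned}B_{a_i}(\varepsilon_i-\hat\theta_i,u_i)&\ge|\hat\theta_i|+u_i\hat\theta_i-2|\varepsilon_i|-\tfrac12\\&\ge\frac t2(1+u_is_i)-t\,I(s_i\hat\theta_i<t/2)-2|\varepsilon_i|-\tfrac12.\end{aligned}$$

Now $u$ is an odd function of $W$, and $W$ is symmetric and independent of $s$. Hence $E(u_is_i)=0$. Also $|\varepsilon_i|\le|W_i|+\frac12+H(v_i)$, so that $E\sum_i|s_i\varepsilon_i|\le C(N+\mathcal I)$. For $t$ larger than a constant, (9) and Lemma 4 yield

$$\frac{tN}4\le\Gamma(b)+E\sum_iD_i+C\mathcal I+\frac{48S}{t^3}. \tag{10}$$

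*Step 2: the cost of the coupling.* Put $\eta=1/(16\kappa)$. Let $0<b\le h\le\min(\eta,4^{-5})$, and choose

$$\mathcal A=\{i:h_i>h,\ a_i\le h\}.$$

Then $\mathbf a'\in[c,1]^n$, since $2h\le1$. We claim that

$$E\sum_iD_i\le C\mathcal I/b+Ch^{1/5}bS. \tag{11}$$

From the form of Huber's loss,

$$D_i\le\min\Big(\frac{v_i^2}{2a_i'},\,2|v_i|\Big)\,I(|r_i|\le a_i'+|v_i|), \tag{12}$$

where the first term of the minimum is omitted if $a_i'=0$. If $a_i'\ge b$ or $|v_i|>\eta$, then $D_i\le4H(v_i)/b$. By Lemma 3, these cases contribute at most $C\mathcal I/b$.

It remains to treat the indices in $\mathcal L=\{i:a_i'<b\}$ on the event $|v_i|\le\eta$. These indices have $h_i\le h$. Put $\gamma=h^{1/5}\le1/4$, and define $q_i$ by $P(\varepsilon_i>q_i)=\gamma$. Then $q_i\ge4\eta$. Conditionally on $(s,W_{-i})$, we regard $\theta_i$ and $r_i$ as functions of $W_i$ alone.

First suppose that $|W_i|\le q_i$ and $|v_i|\le\eta$. Then

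$$|v_i|\le\delta_i:=2\kappa\sqrt{K_i}/\gamma.$$

This is immediate if $\sqrt{K_i}\ge\gamma/2$. Otherwise Lemma 3 and (C2) show that $f_i\ge\gamma/(2\kappa)$ between $W_i$ and $\varepsilon_i$, and the bound follows from Lemma 3 again.

Since $\delta_i$ is determined by $(s,W_{-i})$, inequalities (12) and (8) bound the conditional expectation of $D_i$ on this event by

$$5\kappa\delta_i^2+2\kappa\delta_i\{\theta_i(q_i)-\theta_i(-q_i)\}.$$

By monotonicity and symmetry,

$$\gamma\{\theta_i(q_i)-\theta_i(-q_i)\}\le E\{\theta_i\,\mathrm{sgn}(W_i)\mid W_{-i}\}.$$

The variables $\zeta_i=\delta_i\,\mathrm{sgn}(W_i)I(i\in\mathcal L)$ are martingale differences. Therefore

$$E\|\Pi\zeta\|^2=\sum_{i\in\mathcal L}h_iE\delta_i^2\le4\kappa^2h\,\mathcal I/\gamma^2.$$

As $\theta\in V$, we have $E\zeta^T\theta\le(S\,E\|\Pi\zeta\|^2)^{1/2}$. The total contribution of this case is thus at most

$$C\gamma^{-2}\{\mathcal I+(h\mathcal IS)^{1/2}\}. \tag{13}$$

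Next suppose that $|W_i|>q_i$ and $|v_i|\le\eta$. By (12), $D_i\le2|v_i|I(|r_i|\le2\eta)$. If $r_i(w)\le2\eta$ for some $w>q_i$, then $r_i(3\eta)\le2\eta$ by monotonicity. Hence $\theta_i\ge\eta$ on $[3\eta,\infty)$, a set of probability at least $1/4$. The same argument applies on the negative side, so

$$P(|W_i|>q_i,\ |r_i|\le2\eta\mid W_{-i})\le8\gamma\eta^{-2}E(\theta_i^2\mid W_{-i}).$$

The Cauchy–Schwarz inequality and Lemma 3 bound the total contribution of this case by

$$C(\gamma\mathcal IS)^{1/2}. \tag{14}$$

Finally, $\gamma^{-2}\le1/b$ and $\gamma^{-2}h^{1/2}=\gamma^{1/2}=h^{1/10}$. Combining (13), (14) and $2h^{1/10}(\mathcal IS)^{1/2}\le\mathcal I/b+h^{1/5}bS$ proves (11).

*Step 3: one budget for all thresholds.* Keep $h$ and $\mathcal A$ fixed, and let $b$ vary in $[0,h]$. By (6), the function $b\mapsto EM_{\mathbf a+b\mathbf 1_{\mathcal A}}(\varepsilon)$ is convex and Lipschitz, with subgradient $-J(b)/2$. Thus $J$ is nonincreasing, and

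$$\Gamma(b)=\frac12\int_0^b\{J(x)-J(b)\}\,dx\ge0.$$

The derivative of $b^{-1}\int_0^bJ$ is $-2\Gamma(b)/b^2$ almost everywhere. It follows that

$$2\int_0^h\frac{\Gamma(b)}{b^2}\,db=J(0+)-\frac1h\int_0^hJ\le|\mathcal A|-J(h).$$

At $b=h$, every index in $\mathcal A$ has threshold at most $2h$. Its dual variable therefore has modulus one unless its residual has modulus at most $2h$. By Lemma 2 and $|\mathcal A|\le p/h$, we get $|\mathcal A|-J(h)\le4\kappa h|\mathcal A|+p$. Hence

$$\int_0^h\frac{\Gamma(b)}{b^2}\,db\le Cp. \tag{15}$$

*Step 4: errors between $T$ and $T^2$.* Let $T$ exceed a sufficiently large constant, and put $h=T^{-1/2}$. For $t\in[T,T^2]$ and $0<b\le h$, inequalities (10) and (11) and Lemma 4 give

$$tN\le C_3\Big\{\Gamma(b)+\frac{N\log T}b+\frac S{bt^4}+T^{-1/10}bS+\frac S{t^3}\Big\}.$$

Choose $b=b(t)=2C_3t^{-1}\log T$, which is at most $h$ when $T$ is large. The term containing $N$ on the right then equals $tN/2$. Since $N_t\le2N$,

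$$tN_t\le C\big[\Gamma\{b(t)\}+T^{-1/10}b(t)S+St^{-3}\big].$$

The function $\Gamma$ is the same for all $t$ in this range. Changing variables from $t$ to $b$ and using (15), we obtain

$$\int_T^{T^2}tN_t\,dt\le Cp\log T+CT^{-1/20}S. \tag{16}$$

*Step 5: summation.* Put $p_c=\min(p,1/c)$ and $T_j=T_0^{2^j}$, where $T_0$ is a large constant to be fixed. Let $j_*$ be the least index with $T_{j_*}\ge C_*p_c^2$. By Lemma 1,

$$2\int_0^{T_0}tN_t\,dt\le2T_0^2\,EQ(\hat\theta)\le CT_0^2p.$$

The numbers $\log T_j$ grow geometrically. Summing (16) over $j<j_*$ therefore gives

$$\int_{T_0}^{T_{j_*}}tN_t\,dt\le Cp(1+\log p_c)+CT_0^{-1/20}S.$$

If $p_c=p$, the last bound of Lemma 1 shows that the integral beyond $T_{j_*}$ is at most $C$.

Otherwise $c>0$, and $1/c\le\sqrt t$ for $t\ge T_{j_*}$. Apply (10) with $b=0$. Then $\Gamma(0)=0$, and (12) gives $D_i\le4H(v_i)/c$. By Lemmas 3 and 4,

$$tN\le C\{N\sqrt t\log t+St^{-3}\}.$$

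For large $T_0$ this implies $tN_t\le CSt^{-3}$. The integral beyond $T_{j_*}$ is then at most $CS/T_0^2$.

In both cases,

$$E\|\hat\theta\|^2\le CT_0^2p+Cp(1+\log p_c)+CT_0^{-1/20}S,$$

where $C$ does not depend on $T_0$. Fix $T_0$ so that the last coefficient is at most $1/2$, and take the supremum over $\mathbf a$ and $\hat\theta$. Since $S<\infty$, we conclude that $S\le Cp(1+\log p_c)$. The choice $\mathbf a=(c,\dots,c)$ proves the theorem. ∎

**Proof of Theorem 2.2.** Consider Example 1 with $c\le16^{-k}$. After translating the parameter, we may assume that $Y=\varepsilon$. By (C2), $\sigma$ lies between two positive constants and the third absolute moment is bounded.

Let $\varepsilon_{jl}$ be the error in the row of $z_{jl}$, and put

$$\xi_j=L^{-1/2}\sum_l\varepsilon_{jl},\qquad A_*=\{1\le j\le k:\xi_j>\xi_0\}.$$

Let $\Xi$ be the sum of the absolute errors in the auxiliary rows. Let $\mathcal E$ be the event that

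$$\frac\sigma2\le\xi_0\le\sigma,\qquad \min_{1\le j\le k}|\xi_j-\xi_0|\ge\frac\sigma{2k^2},\qquad \frac k{10}\le|A_*|\le\frac{9k}{10},\qquad \Xi\le3^k\sigma.$$

By the Berry–Esseen theorem, the probability of the first condition tends to $P\{1/2\le N(0,1)\le1\}>0.14$. The second fails with probability $O(k^{-1}+kL^{-1/2})$. Given $\xi_0\in[\sigma/2,\sigma]$, the $k$ events defining $A_*$ are independent, with probabilities in $[0.15,0.32]$ for large $k$. So the third condition holds with conditional probability tending to one. The fourth holds with probability tending to one by Markov's inequality. Hence $P(\mathcal E)\ge1/10$ for $k\ge k_0(\kappa)$.

Let $\Psi(\bar z,\lambda)$ be the sum of the absolute values of the forms (3)–(5). It is 2-Lipschitz in $\bar z$ for the norm $\|\cdot\|_1$. The sum of absolute residuals at $(z,\lambda)$ is therefore at least

$$\sqrt L\,\|\xi-\bar z\|_1+\frac{\sqrt L}2\Psi(\bar z,\lambda)-\Xi\ge\frac{\sqrt L}2\Psi(\xi,\lambda)-\Xi.$$

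At $z_{jl}=\varepsilon_{jl}$, it is at most $\frac{\sqrt L}2\Psi(\xi,\lambda)+\Xi$. Also $|x|-c/2\le\phi_c(x)\le|x|$, and $n_kc\le k+2$. Increasing $k_0$ if necessary, we find that on $\mathcal E$ every minimizer satisfies

$$\Psi(\xi,\hat\lambda)\le\inf_\lambda\Psi(\xi,\lambda)+\frac{4\Xi+n_kc}{\sqrt L}\le\inf_\lambda\Psi(\xi,\lambda)+\frac\sigma{4k^3}. \tag{17}$$

Take $\lambda_{A_*}=\sigma/2$ and all other $\lambda_A=0$. On $\mathcal E$, the three groups of terms in $\Psi(\xi,\lambda)$ differ from their values at $\lambda=0$ by

$$-\frac\sigma2|A_*|,\qquad \frac\sigma2\Big(|A_*|+\frac{k-1}{k^3}\Big),\qquad -\frac\sigma{2k^2},$$

respectively. Thus

$$\inf_\lambda\Psi(\xi,\lambda)\le\Psi(\xi,0)-\frac\sigma{2k^3}. \tag{18}$$

For arbitrary $\lambda$, the triangle inequality gives

$$\sum_{j=1}^k\Big|\xi_j-\sum_{A\ni j}\lambda_A\Big|+\sum_A|A||\lambda_A|\ge\sum_{j=1}^k|\xi_j|.$$

Bound the $j$th absolute value in (5) below by the form itself multiplied by $\chi_{A_*j}$. This yields

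$$\Psi(\xi,\lambda)\ge\Psi(\xi,0)+k^{-3}\sum_A|\lambda_A|\Big(k-1-\Big|\sum_j\chi_{Aj}\chi_{A_*j}\Big|\Big).$$

The inner sum has modulus at most $k-2$ unless $A$ is $A_*$ or its complement. Hence

$$\Psi(\xi,\lambda)\ge\Psi(\xi,0)-k^{-3}\big(|\lambda_{A_*}|+|\lambda_{A_*^c}|\big). \tag{19}$$

Combining (17)–(19) gives $|\hat\lambda_{A_*}|+|\hat\lambda_{A_*^c}|\ge\sigma/4$ on $\mathcal E$. Both sets have at least $k/10$ elements. So one fitted value of type (4) has modulus at least $\sigma k\sqrt L/160$. Since $p_k\le2kL$, the risk on this design is at least $kp_k\sigma^2/C$.

For general $p$ and $c$, take the largest $k$ with $(k+2)16^k\le\min(p,1/c)$. If $k\ge k_0$, form a block diagonal design from $\lfloor p/p_k\rfloor$ copies of Example 1, with an identity block for the remaining parameters. It has at most $2p$ rows. The objective separates over the blocks, so the risk is at least $kp\sigma^2/C$. Moreover, $k\ge\{1+\log\min(p,1/c)\}/C$.

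If there is no such $k\ge k_0$, then $\min(p,1/c)$ is bounded by a constant. The identity design, whose risk is $p\sigma^2$, then suffices. In either case, add zero rows to reach $n$ observations. ∎

**Proof of Theorem 2.3.** The upper bound is contained in Lemma 1. For $p=1$, a design with one nonzero row gives the lower bound. For $p\ge2$, use Example 2 with $k=\lfloor p/2\rfloor$. Add a separately observed parameter if $p$ is odd, and zero rows as needed.

Suppose that $\tau<1/2$. The check loss of the two observations of $z_j$ is minimized at the smaller response, and its slopes on the two sides have moduli $2\tau$ and $1-2\tau$. The loss for $z_j'$ has slopes of moduli $\tau$ and $1-\tau$ around its response. The loss of the last row of Example 2 is $\omega$-Lipschitz in each parameter, and $\omega$ is smaller than all four moduli. That row therefore does not move the minimizer, and its fitted error is

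$$\omega\sum_{j=1}^k\{\min(\varepsilon_{j1},\varepsilon_{j2})-\varepsilon_{j3}\}.$$

The mean of this error is $-\omega kE|\varepsilon_1-\varepsilon_2|/2$, so the risk is at least $p^2/C$. For $\tau>1/2$, replace the minimum by the maximum. ∎

**Proof of Theorem 3.1.** Fix $\varepsilon$, and put $\theta_\nu=\{m(\hat\vartheta_\nu)-m(\vartheta_0)\}/\nu$. Comparison with $\vartheta_0$ gives $\|\theta_\nu\|_1\le2\|\varepsilon\|_1$. Compactness and identifiability then imply $\hat\vartheta_\nu\to\vartheta_0$, and the rank condition gives $\hat\vartheta_\nu-\vartheta_0=O(\nu)$.

Thus every limit point of $\theta_\nu$ lies in the range $V$ of the Jacobian. Comparison with $\vartheta_0+\nu z$, for arbitrary $z\in R^d$, shows that every limit point minimizes $\|\varepsilon-\theta\|_1$ over $V$.

The variables $\|\theta_\nu\|^2$ are dominated by $4\|\varepsilon\|_1^2$. Apply the reverse Fatou lemma, and then apply Theorem 2.1 to a measurable choice of the minimizer of largest norm. This proves the theorem.

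For Remark 2, the Jacobian is $\mathbf X$ itself. Apply Fatou's lemma, and then Theorem 2.2 to the minimizer of least norm. ∎
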